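# A Potential Function for Competitive Game Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The *covering competitive algorithm* of Rosin and Belew learns a game by requiring each player in turn to defeat everything the other has chosen so far. Their central theorem states that, if the first player's choices are sufficiently random, a perfect strategy is found after polynomially many strategies, whatever replies the second player makes. We give a short proof of this theorem, with the same dependence on every parameter. A single potential function is shown, by one application of Jensen's inequality, to lose a fixed fraction of its value in expectation at every step. The proof also gives explicit constants and a geometric tail bound, and it applies when the roles of the players are exchanged.

## 1 Introduction

Programs that learn from their own play improve by finding strategies that beat earlier ones. Rosin and Belew [11] modelled this process and identified a method that provably succeeds: keep all past strategies of both players, and make each new choice defeat all past opponents. Their Theorem 4 bounds the expected number of strategies this method uses by

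$$O\left(\frac{k'^2}{p^2q}\,\lg|\mathcal H|\,\lg|\mathcal X|\right).$$

Here $\mathcal H$ and $\mathcal X$ are the strategy spaces, $k'$ limits the size of a reply by the second player, and $p$ and $q$ measure the randomness of the first player.

The difficulty is that a single step may eliminate only a tiny fraction of either player's options. The original proof therefore looks for progress over long blocks of steps, and must control a sample whose distribution changes while it is being drawn. We measure progress differently, so that every step makes some in expectation. Only one random choice then has to be examined, and the blocks, the case analysis and the union bound are no longer needed.

Section 2 recalls the model and discusses related work. Section 3 describes the algorithm, proves the theorem and its counterpart for a randomized second player, and illustrates the potential on an example. Section 4 raises a further question.

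## 2 Preliminaries

### 2.1 Games and Teaching Sets

The definitions are those of [11]. A game has finite sets $\mathcal H$ and $\mathcal X$ of first-player and second-player strategies. For each $h\in\mathcal H$ and $x\in\mathcal X$, exactly one of $h\succ x$ ("$h$ defeats $x$") and $x\succ h$ holds. For $A\subseteq\mathcal H$ and $B\subseteq\mathcal X$, write $h\succ B$ if $h$ defeats every member of $B$. Write $B\succ A$ if every member of $A$ loses to some member of $B$. Thus exactly one of $h\succ B$ and $B\succ\{h\}$ holds.

A strategy $h$ is *perfect* if $h\succ\mathcal X$, and one is assumed to exist. A *teaching set* is a set $B$ with $B\succ\{h\}$ for all imperfect $h$. The least size of a teaching set is the *specification number* $k$.

### 2.2 Strategy Learning Algorithms

New strategies come from two *strategy learning algorithms*. Given $B\subseteq\mathcal X$, the algorithm $L_1$ returns some $h\succ B$. Given a set $A$ of imperfect first-player strategies, $L_2$ returns some $B\succ A$ with $|B|\le k'$. The bound $k'$ is at least $k$, so such a set exists.

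Call any subset of $\mathcal X$ of size at most $k'$, including the empty set, a *reply*. Let $N$ be the number of replies. We assume $|\mathcal H|,|\mathcal X|\ge2$ and $k'\ge1$, since otherwise the algorithm below stops within two steps. Then

$$2\le N\le(|\mathcal X|+1)^{k'},\qquad\text{so}\qquad \ln N=O(k'\lg|\mathcal X|).$$

### 2.3 Related Work

The only earlier proof of the theorem that we know is the one in [11]; we have not seen the long version announced there. That proof cuts the run into blocks and distinguishes whether the first player's options have already shrunk before a block ends. If they have not, it bounds the chance that a fixed weak reply survives the whole block, and takes a union bound over replies, as in Occam's razor [2]. Cai's proof that $\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$ [3] uses a related sampling argument, for an algorithm that draws a whole batch of strategies before the opponent answers. Hirsch and Volkovich [9] count wins among the surviving rows and columns of a game matrix, for an algorithm that deliberately selects an above-average row or column. Neither of these algorithms is the one considered here.

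The general tools behind our proof are well known. Summing a steep weight over an opponent's surviving options goes back to Erdős and Selfridge [7]. A sum of powers with logarithmic exponent is a standard substitute for a maximum in on-line learning [4, 8]. Passing from expected proportional decrease to running time is *multiplicative drift* analysis [6], and the last paragraph of our proof reproduces the argument of Doerr and Goldberg [5]. Running-time bounds for other competitive algorithms appear in [1, 10]. What we add is the choice of potential for the covering algorithm, and its one-step estimate.

## 3 The Covering Competitive Algorithm

### 3.1 Feasible Strategies and Replies

Start with $B_0=\emptyset$. At step $t=1,2,\dots$, the algorithm obtains from $L_1$ a strategy $h_t$ that defeats all earlier replies. If $h_t$ is perfect, the run ends, and we set $T=t$. Otherwise it obtains from $L_2$ a reply $B_t\succ\{h_1,\dots,h_t\}$. At most $(k'+1)T$ strategies are chosen in all.

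For $0\le t<T$, the strategies and replies that are *feasible* after step $t$ are

$$H_t=\{h\in\mathcal H: h\succ B_0\cup\dots\cup B_t\},\qquad X_t=\{\text{replies }B: B\succ\{h_1,\dots,h_t\}\}.$$

Both sets can only shrink as $t$ grows. The first always contains a perfect strategy, and the second always contains a teaching set. The rules say that $h_{t+1}\in H_t$ and $B_t\in X_t$, and both statements hold for $t=0$ as well.

### 3.2 Using a Randomized First Player

A random choice from a set $Y$ meets the *$(p,q)$-randomization criterion*, where $0<p,q\le1$, if at least $p|Y|$ elements each have probability at least $q/|Y|$. Within a run, the criterion refers to the distribution of the choice given everything that precedes it. The favored elements may change from step to step.

**Theorem 1** (Rosin and Belew [11, Theorem 4], with explicit constants) *Suppose that each $h_{t+1}$ is drawn from $H_t$ according to the $(p,q)$-randomization criterion. Let $L_2$ be arbitrary; it may be randomized and may use the whole history. Put*

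$$t_0=\left\lceil\frac{2\ln N}{pq}\left(1+\frac2p\ln|\mathcal H|\right)\right\rceil.$$

*Then $\Pr[T>t_0+j]\le(1-pq/2)^j$ for every integer $j\ge0$, and the expected number of strategies chosen is at most*

$$(k'+1)\left(t_0+\frac2{pq}\right)=O\left(\frac{k'^2}{p^2q}\,\lg|\mathcal H|\,\lg|\mathcal X|\right).$$

*In particular, if $k'$ is polynomial in $k$, $\lg|\mathcal H|$ and $\lg|\mathcal X|$, this number is polynomial in those quantities, $1/p$ and $1/q$.*

**Proof:** We give the most weight to the replies that are easiest to defeat, since these are the ones a random strategy tends to eliminate. Let $r=(2/p)\ln N$, so that $N^{-1/r}=e^{-p/2}\ge1-p/2$. For $t<T$ define

$$d_t(B)=|\{h\in H_t:h\succ B\}|,\qquad \Phi_t=\sum_{B\in X_t}d_t(B)^r,$$

and for $t\ge T$ let $\Phi_t=0$.

Fix the history through a step $t<T$. The latest reply $B_t$ lies in $X_t$ and loses to every member of $H_t$. Its term alone gives

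$$\Phi_t\ge|H_t|^r\ge1.\tag{1}$$

By Jensen's inequality for the convex function $z\mapsto z^{1+1/r}$, followed by (1) and $|X_t|\le N$,

$$\sum_{B\in X_t}d_t(B)^{r+1}\ \ge\ \Phi_t\left(\frac{\Phi_t}{|X_t|}\right)^{1/r}\ \ge\ \left(1-\frac p2\right)|H_t|\,\Phi_t.\tag{2}$$

Now take one more step. Whatever $L_2$ does, no term of the potential grows and none is added, and the term of $B$ disappears if $h_{t+1}\succ B$. Of the $d_t(B)$ feasible strategies that defeat $B$, all but at most $(1-p)|H_t|$ have probability at least $q/|H_t|$. So this term disappears with probability at least $q\,(d_t(B)/|H_t|-(1-p))$, a bound that holds trivially when it is negative. By linearity of expectation and (2),

$$\begin{aligned}
\mathrm E[\Phi_t-\Phi_{t+1}\mid\text{history}]
&\ge q\sum_{B\in X_t}d_t(B)^r\left(\frac{d_t(B)}{|H_t|}-(1-p)\right)\\
&\ge q\left(\Big(1-\frac p2\Big)-(1-p)\right)\Phi_t\ =\ \frac{pq}2\,\Phi_t.
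\end{aligned}\tag{3}$$

The potential stays zero once the run has ended, so $\mathrm E[\Phi_{t+1}]\le(1-pq/2)\,\mathrm E[\Phi_t]$ for every $t$. By (1) and $\Phi_0\le N|\mathcal H|^r$,

$$\Pr[T>t]\ \le\ \mathrm E[\Phi_t]\ \le\ N|\mathcal H|^r\,(1-pq/2)^t.$$

Since $t_0\ge\frac2{pq}\ln(N|\mathcal H|^r)$, the right side is at most $1$ at $t=t_0$, which gives the tail bound. Hence $\mathrm E[T]=\sum_{t\ge0}\Pr[T>t]\le t_0+2/(pq)$. Each step chooses at most $k'+1$ strategies. $\Box$

### 3.3 Using a Randomized Second Player

Rosin and Belew observe that the randomness may come from the second player instead. The potential can be transposed in the same way.

**Corollary 2** ([11, Corollary 5]) *Suppose that each $B_t$, $t\ge1$, is drawn from $X_t$ according to the $(p,q)$-randomization criterion, and let $L_1$ be arbitrary. Then the expected number of strategies chosen is $O\big(\frac{k'^2}{p^2q}\lg|\mathcal H|\lg|\mathcal X|\big)$.*

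**Proof:** Let $s=(2/p)\ln|\mathcal H|$. For $1\le t<T$ put

$$\Psi_t=\sum_{h\in H_{t-1}}\big|\{B\in X_t:B\succ\{h\}\}\big|^{s},$$

and for $t\ge T$ put $\Psi_t=0$. Fix the history just before $B_t$ is drawn. The term of $h_t$ shows that $\Psi_t\ge|X_t|^s\ge1$. There are at most $|\mathcal H|$ terms, no term grows or is added, and the term of $h$ disappears if $B_t\succ\{h\}$.

Thus (2) and (3) hold with $\Psi$, $X_t$, $H_{t-1}$, $|\mathcal H|$, $s$ in place of $\Phi$, $H_t$, $X_t$, $N$, $r$. Since $\Psi_1\le|\mathcal H|N^s$, we get $\Pr[T>t]\le|\mathcal H|N^s(1-pq/2)^{t-1}$ for $t\ge1$. Summing as before gives $\mathrm E[T]=O(\ln N\ln|\mathcal H|/(p^2q))$, and multiplying by $k'+1$ gives the claim. $\Box$

### 3.4 An Example

The following variant of the guessing games of [11] shows what the exponent $r$ is for. It is not needed for the proofs.

**Example 1 (Hidden Progress)** Let $n\ge2$ and $\mathcal H=\{0,1,\dots,n\}$. Let $\mathcal X$ consist of $n$ weak strategies $x_1,\dots,x_n$, where $x_i$ defeats only $i$, and $n^3$ strong strategies, each defeating everything except $0$. Take $k'=k=1$, and let $L_1$ choose uniformly, so that $p=q=1$.

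With probability $n/(n+1)$ the first choice is some $i\ne0$. Suppose that $L_2$ answers with $\{x_i\}$. The step has the following effect.

| Quantity | Before | After |
|---|---|---|
| feasible strategies | $n+1$ | $n$ |
| feasible replies | $n^3+n+1$ | $n^3+1$ |
| $\sum_{B\in X_t}d_t(B)$ | $n^3+n^2+n+1$ | $n^3+n$ |
| $\Phi_t$ | $n^3+n^{r+1}+(n+1)^r$ | $n^3+n^r$ |

The first three quantities fall only by a fraction $O(1/n)$. Yet every unused weak reply has become infeasible, so the next reply must be strong and the run ends by step 3. The potential registers this: $r=2\ln N>3$, and so $\Phi_1\le(2/n)\Phi_0$.

## 4 Open Questions and Future Directions

In practice $L_2$ may cover only most of the earlier first-player strategies. Our proof of Theorem 1 needs the reply $B_t$ to cover all of them only in (1). It is natural to discount the term of a reply each time it loses, instead of deleting it. How many uncovered opponents can be tolerated in this way while keeping a polynomial bound?

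## 5 Conclusion

The covering competitive algorithm makes expected progress at every step, provided that each feasible reply is weighted by a high power of the number of feasible strategies that defeat it. The latest reply loses to all feasible strategies, so a typical reply under this weighting loses to a large share of them. A random strategy therefore removes a fixed fraction of the weight in expectation, and the theorem of Rosin and Belew follows.

## References

[1] Benford, A., and P.K. Lehre. (2024) A General Upper Bound for the Runtime of a Coevolutionary Algorithm on Impartial Combinatorial Games. arXiv:2409.04177.

[2] Blumer, A., A. Ehrenfeucht, D. Haussler, and M.K. Warmuth. (1987) Occam's Razor. *Information Processing Letters* 24.

[3] Cai, J.-Y. (2007) $\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$. *Journal of Computer and System Sciences* 73. Also ECCC TR01-030.

[4] Cesa-Bianchi, N., and G. Lugosi. (2003) Potential-Based Algorithms in On-Line Prediction and Game Theory. *Machine Learning* 51.

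[5] Doerr, B., and L.A. Goldberg. (2010) Drift Analysis with Tail Bounds. *PPSN XI.*

[6] Doerr, B., D. Johannsen, and C. Winzen. (2012) Multiplicative Drift Analysis. *Algorithmica* 64. Also arXiv:1101.0776.

[7] Erdős, P., and J.L. Selfridge. (1973) On a Combinatorial Game. *Journal of Combinatorial Theory, Series A* 14.

[8] Grove, A.J., N. Littlestone, and D. Schuurmans. (2001) General Convergence Results for Linear Discriminant Updates. *Machine Learning* 43.

[9] Hirsch, E.A., and I. Volkovich. (2026) The Ultimate Karp-Lipton Collapse. arXiv:2611.16096.

[10] Lehre, P.K. (2024) Runtime Analysis of Competitive Co-evolutionary Algorithms for Maximin Optimisation of a Bilinear Function. *Algorithmica.* Also arXiv:2206.15238.

[11] Rosin, C.D., and R.K. Belew. (1996) A Competitive Approach to Game Learning. *COLT 96.*
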